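\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hCFit}{h\textnormal{-CFit}}

\title{Robust Online Learning with Long-Term Constraints -
Dynamic Regret and Cumulative Fit from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for online saddle-point methods are usually assembled from
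separate lemmas on the primal step, the dual step and the moving
comparator. Tampubolon and Boche take this route for their method GOMSP.
They state a dynamic regret of order $(1+\sigma^2+\V_T)\sqrt T$ and a
cumulative constraint violation ($\hCFit$) of order $T^{3/4}$ under noisy
gradients. We derive both bounds from one inequality, without auxiliary
lemmas, Lagrangians or conjugate duality. The same inequality shows that
the violation bound needs no damping of the multipliers. GOMSP was stated
in two inequivalent forms, and the violation bound holds for both. The
regret bound holds for the projected form once a misprinted sign is
corrected. For the other form we show that it is false.
\end{abstract}

\section{Introduction}
In online resource allocation, a learner commits to an action before the
current cost and constraints are known. Over $T$ rounds she would like to
do almost as well as the best feasible action of each round, and to
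violate the constraints only a little. Tampubolon and Boche \cite{TB}
measure violations through a function $h$, such as the positive part, so
that slack in one round cannot pay for excess in another. They call the
resulting sum $\hCFit$.

Their main result concerns the generalized online mirror saddle-point
method (GOMSP). In expectation, its dynamic regret is to be
$\Ord((1+\sigma^2+\V_T)\sqrt T)$ and its $\hCFit$ is to be
$\Ord(T^{3/4})$. Here $\sigma^2$ is the power of the gradient noise and
$\V_T$ is the path length of the optimal actions. Their proof uses seven
lemmas and two propositions from convex duality.

\paragraph*{Our Contribution}
We prove both bounds for general norms, mirror maps and $h$, time-varying
constraints and martingale noise. Everything follows from a one-step
inequality, Theorem~\ref{thm:step}. Three parts of the usual analysis are
dropped.
\begin{itemize}
\item There is no calculus of conjugates or divergences. Strong convexity
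enters only through quadratic decay away from a maximizer.
\item There is no Lipschitz lemma for moving comparators. Our energy is
affine in the comparator, so a move costs exactly one inner product. This
also halves the coefficient of $\V_T$ that the Lipschitz route gives.
\item The violation bound uses no dual comparator and no lower bound on the
damping. It follows from a scalar linear recursion.
\end{itemize}

The regret statement of \cite{TB} cannot be proved exactly as printed.
That paper defines GOMSP by a \emph{lazy} update, but writes its Euclidean
instance as a projected, or \emph{greedy}, update. The lazy form can have
regret $T/2$ with $\V_T=2$. We therefore prove the dynamic regret bound for
the greedy form, and for the lazy form whenever its scores stay bounded, as
\cite{TB} tacitly assumes. We also correct a sign in the parameter
condition and one term of an intermediate bound. Section~\ref{sec:disc}
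gives a counterexample for each of these three points. The final bounds
are those of \cite{TB}.

\paragraph*{Relation to Prior Works}
\begin{table*}[t]
\caption{Analyses of Online Saddle-Point Methods with Damped Multipliers}
\label{tab}
\centering
\begin{tabular}{c c c c l}
\hline\hline
Reference & Geometry & Comparator & Noise & Apparatus\\
\hline
\cite{MJY} & Euclidean & Static & No &
Lagrangian gap lemma, its summed form, maximization over a dual comparator\\
\cite{Yi} & Mirror map & Dynamic & No &
Bregman projection lemma, Lipschitz divergence, dual comparator\\
\cite{TB} & Mirror map & Dynamic & Martingale &
Seven lemmas, two propositions on conjugates and the Fenchel coupling\\
This paper & Mirror map & Dynamic & Martingale &
One-step inequality for an affine energy\\
\hline\hline
\end{tabular}
\end{table*}
The shortest earlier analysis of a method of this type that we know is due
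to Mahdavi, Jin and Yang \cite{MJY}. They introduced the damped multiplier
and saw that damping cancels the terms quadratic in it. Our regret bound
relies on that cancellation. Their proof bounds a Lagrangian gap and
maximizes it over a dual comparator. It covers Euclidean steps, fixed
constraints, exact gradients and static regret. It was extended to mirror
maps and adversarial constraints in \cite{SDK}, and to clipped constraints
in \cite{YL}. Dynamic regret for related mirror methods is treated in
\cite{Yi,SS}, with additional estimates on Bregman divergences; see
Table~\ref{tab}. Better violation rates are known for other algorithms
\cite{SV,SuS,YLL,Agg}. They do not transfer to GOMSP, for which the
exponent $3/4$ is exact (Section~\ref{sec:disc}).

Our proof is still a Lyapunov argument, and its individual estimates are
classical. The energy is that of \cite{TB} without the regularizer's value
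at the comparator. The primal estimate goes back to dual averaging
\cite{Nes}, and the common treatment of lazy and greedy steps to
\cite{JKM}. Reading violations off the multipliers is the virtual queue
technique \cite{Neely}, also used in \cite{TB}. Path lengths were
introduced by Zinkevich \cite{Zin}. Jacobsen and Cutkosky \cite{JC} write
the path term as we do, in a setting without long-term constraints. They
also show that lazy methods can fail against moving comparators.

\paragraph*{Basic Notions and Notations}
We fix a norm $\norm{\cdot}$ on $\real^D$ with dual norm $\norm{\cdot}_*$,
and write $D_\X$ for the diameter of $\X$ in $\norm{\cdot}$. Inequalities,
the positive part $[\cdot]_+$ and the function $h$ act on vectors
entrywise.

\section{Problem Formulation}
\subsection{Online Learning with Long-Term Constraints}
Let $\X\subset\real^D$ be compact and convex. In round $t$ the learner
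plays $X_t\in\X$ and then meets a convex loss $f_t$ and convex constraint
functions $g_t=(g_t^1,\dots,g_t^R)$. Put $\Q_t:=\{x\in\X:g_t(x)\le0\}$.

\begin{assum}
The function $h:\real\to\real$ is convex and non-decreasing, with
$h(0)\le0$. For each $z\in\X$ we are given a subgradient $\nabla f_t(z)$
and a matrix $J_t(z)$ whose $r$-th row is a subgradient of $h\circ g_t^r$
at $z$. For all $t$, $z$ and $\lambda\ge0$,
\begin{gather*}
\norm{J_t(z)^{\mathrm T}\lambda}_*\le C_1\norm{\lambda}_2,\\
\norm{\nabla f_t(z)}_*\le C_2,\qquad \norm{h(g_t(z))}_2\le C_3.
\end{gather*}
\end{assum}

These are the hypotheses of \cite{TB}. There, convexity of $h$ is phrased
as subdifferentiability, and $h(0)\le0$ is used without being listed. It
cannot be omitted, as $g_t\equiv0$ shows. For $z\in\X$ and $x\in\Q_t$ the
assumption gives
\begin{equation}\label{eq:feas}
h(g_t(z))+J_t(z)(x-z)\le h(g_t(x))\le0.
\end{equation}

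\subsection{Noisy First-order Feedback}
The learner observes $\hat v_t=\nabla f_t(X_t)+\xi_{t+1}$. The noise is
adapted to a filtration $(\mathcal F_t)$, with
$\E[\xi_{t+1}|\mathcal F_t]=0$ and
$\E\norm{\xi_{t+1}}_*^2\le\sigma_{t+1}^2<\infty$. The functions,
comparators and initial values are deterministic. Since $X_t$ is bounded
and $\mathcal F_t$-measurable, every $x\in\X$ satisfies
\begin{equation}\label{eq:mart}
\E\inn{\hat v_t}{X_t-x}=\E\inn{\nabla f_t(X_t)}{X_t-x}.
\end{equation}

\subsection{Performance Measures}
For comparators $x_\tau\in\Q_\tau$ define
\begin{align*}
\Gap_t&:=\sum_{\tau=1}^t\inn{\nabla f_\tau(X_\tau)}{X_\tau-x_\tau},\\
\V_t&:=\sum_{\tau=2}^t\norm{x_\tau-x_{\tau-1}},\quad
\hCFit_t^r:=\sum_{\tau=1}^t h(g_\tau^r(X_\tau)).
\end{align*}
By convexity, $\Reg_t:=\sum_{\tau\le t}(f_\tau(X_\tau)-f_\tau(x_\tau))$ is
at most $\Gap_t$. The dynamic regret of \cite{TB} is the case in which
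$x_\tau$ minimizes $f_\tau$ on $\Q_\tau$.

\section{Algorithm Design}
\subsection{Primal and Dual Variable Update}
Let $\psi:\X\to\real$ be continuous and $K$-strongly convex. The mirror map
$\Phi(y)$ is the maximizer of $\inn{y}{\cdot}-\psi$ over $\X$. For
$X=\Phi(y)$ and $z\in\X$,
\begin{equation}\label{eq:growth}
\inn{y}{z}-\psi(z)\le\inn{y}{X}-\psi(X)-\tfrac K2\norm{z-X}^2.
\end{equation}
To see this, compare the values at $X$ and $(1-s)X+sz$, use strong
convexity, divide by $s$ and let $s\downarrow0$.

GOMSP has a step size $\gamma>0$ and a damping constant $\alpha\ge0$. It
starts from a score $Y_1\in\real^D$, the action $X_1=\Phi(Y_1)$ and a
multiplier $\Lambda_1\in\real^R_{\ge0}$. In round $t$ it sets
\begin{align*}
a_t&=\hat v_t+J_t(X_t)^{\mathrm T}\Lambda_t, &
X_{t+1}&=\Phi(Y_t-\gamma a_t),\\
b_t&=h(g_t(X_t))-\alpha\Lambda_t, &
\Lambda_{t+1}&=[\Lambda_t+\gamma b_t]_+.
\end{align*}

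\subsection{Score Update}
The two forms of the method differ in the score they keep:
\[
\text{lazy: }Y_{t+1}=Y_t-\gamma a_t,\quad
\text{greedy: }Y_{t+1}=\nabla\psi(X_{t+1}).
\]
The greedy form presupposes that $\psi$ is differentiable on $\X$ with
$L_\psi:=\sup_\X\norm{\nabla\psi}_*<\infty$. The regret analysis of
\cite{TB} assumes this too. For $\psi=\frac12\norm{\cdot}_2^2$ and
$Y_1\in\X$, the greedy step projects $X_t-\gamma a_t$ onto $\X$. This is
the Euclidean update displayed in \cite[Sec.~III-A]{TB}.

In both forms $X_{t+1}=\Phi(Y_{t+1})$, and for all $x\in\X$,
\begin{equation}\label{eq:var}
\inn{Y_{t+1}}{X_{t+1}-x}\le\inn{Y_t-\gamma a_t}{X_{t+1}-x}.
\end{equation}
For the lazy form there is nothing to check. For the greedy form, the first
claim is the gradient inequality for $\psi$, and \eqref{eq:var} is the
first-order optimality condition for $X_{t+1}$.

\section{Performance Analysis}
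Our energy is the following affine function of $x\in\X$:
\[
\En_t(x):=\inn{Y_t}{X_t-x}-\psi(X_t)+\tfrac12\norm{\Lambda_t}_2^2.
\]
Because $X_t=\Phi(Y_t)$, it satisfies
\begin{equation}\label{eq:low}
\En_t(x)+\psi(x)\ge\tfrac12\norm{\Lambda_t}_2^2.
\end{equation}
We abbreviate $\mathcal D:=\max_\X\psi-\min_\X\psi$ and
\begin{gather*}
\kappa:=\gamma^2\big(\alpha^2+\tfrac{C_1^2}{K}\big)-\alpha\gamma,\qquad
C_\psi^2:=\tfrac{2C_2^2}{K}+C_3^2,\\
N_t:=tC_\psi^2+\tfrac2K\textstyle\sum_{\tau=1}^t\sigma_{\tau+1}^2.
\end{gather*}

\subsection{Lyapunov Analysis}
\begin{theorem}\label{thm:step}
In either form of GOMSP, every $x\in\Q_t$ satisfies
\begin{align*}
\En_{t+1}(x)-\En_t(x)\le{}&\gamma\inn{\hat v_t}{x-X_t}
+\kappa\norm{\Lambda_t}_2^2\\
&+\gamma^2\big(C_\psi^2+\tfrac2K\norm{\xi_{t+1}}_*^2\big).
\end{align*}
\end{theorem}

\begin{proof}
Drop the index $t$ and mark the index $t+1$ by a prime. Using
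\eqref{eq:var}, then \eqref{eq:growth}, then Young's inequality,
\begin{align*}
&\inn{Y'}{X'-x}-\psi(X')\\
&\le\inn{Y}{X'-x}-\psi(X')+\gamma\inn{a}{x-X'}\\
&\le\inn{Y}{X-x}-\psi(X)+\gamma\inn{a}{x-X'}-\tfrac K2\norm{X'-X}^2\\
&\le\inn{Y}{X-x}-\psi(X)+\gamma\inn{a}{x-X}
+\tfrac{\gamma^2}{2K}\norm{a}_*^2.
\end{align*}
Adding $\frac12\norm{\Lambda'}_2^2\le\frac12\norm{\Lambda+\gamma b}_2^2$
bounds $\En'(x)-\En(x)$ by
\[
\gamma\big[\inn{a}{x-X}+\inn{b}{\Lambda}\big]
+\gamma^2\big[\tfrac1{2K}\norm{a}_*^2+\tfrac12\norm{b}_2^2\big].
\]
By \eqref{eq:feas} and $\Lambda\ge0$, the first bracket is at most
$\inn{\hat v}{x-X}-\alpha\norm{\Lambda}_2^2$. By $(p+q)^2\le2p^2+2q^2$, the
second is at most
\[
\tfrac1K\big(2C_2^2+2\norm{\xi'}_*^2+C_1^2\norm{\Lambda}_2^2\big)
+C_3^2+\alpha^2\norm{\Lambda}_2^2.\qedhere
\]
\end{proof}

\subsection{Dynamic Regret Bound}
\begin{theorem}\label{thm:gap}
Let $\kappa\le0$, and suppose that $\norm{Y_\tau}_*\le L$ almost surely for
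$2\le\tau\le t$. In the greedy form this always holds with $L=L_\psi$. Then
for all comparators $x_\tau\in\Q_\tau$,
\[
\E\big[\gamma\Gap_t+\tfrac12\norm{\Lambda_{t+1}}_2^2\big]
\le\En_1(x_1)+\psi(x_t)+L\V_t+\gamma^2N_t.
\]
If $\V_t=0$, no bound on the scores is needed.
\end{theorem}

\begin{proof}
Sum Theorem~\ref{thm:step} over $\tau\le t$ with $x=x_\tau$. Since
$\En_\tau$ is affine with slope $-Y_\tau$, the left sides add up to
\[
\En_{t+1}(x_t)-\En_1(x_1)+\sum_{\tau=2}^t\inn{Y_\tau}{x_\tau-x_{\tau-1}}.
\]
The last sum is at least $-L\V_t$. Bound the first term by \eqref{eq:low}
and take expectations using \eqref{eq:mart}.
\end{proof}

\begin{corollary}\label{cor:reg}
Let $\kappa\le0$, $Y_1=0$, $\Lambda_1=0$ and $\sigma_\tau\le\sigma$ for all
$\tau$. Then the greedy form satisfies
\[
\E[\Reg_t]\le\frac{\mathcal D+L_\psi\V_t}{\gamma}
+\gamma t\Big(C_\psi^2+\frac{2\sigma^2}{K}\Big).
\]
For $\gamma=\Theta(T^{-1/2})$ and $t\le T$ this is
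$\Ord((1+\sigma^2+\V_t)\sqrt T)$.
\end{corollary}

\begin{proof}
Here $\En_1\equiv-\min_\X\psi$, and $\Reg_t\le\Gap_t$.
\end{proof}

\subsection{Constraint Violation Analysis}
As in \cite{TB}, we now assume that some action is feasible in every round.
The sign of $\kappa$ is arbitrary.

\begin{theorem}\label{thm:fit}
Let $\tilde x\in\bigcap_{\tau\le t}\Q_\tau$ and
\[
B_t:=e^{2t[\kappa]_+}\big(\En_1(\tilde x)+\psi(\tilde x)
+\gamma tD_\X C_2+\gamma^2N_t\big).
\]
In either form of GOMSP, $\frac12\E\norm{\Lambda_\tau}_2^2\le B_t$ for all
$\tau\le t+1$, and for every $r$,
\[
\E[\hCFit_t^r]\le(\gamma^{-1}+\alpha t)\sqrt{2B_t}.
\]
\end{theorem}

\begin{proof}
Put $w_\tau:=\E[\En_\tau(\tilde x)]+\psi(\tilde x)$. Then
$\E\norm{\Lambda_\tau}_2^2\le2w_\tau$ by \eqref{eq:low}, so
Theorem~\ref{thm:step} and \eqref{eq:mart} give
\[
w_{\tau+1}\le(1+2[\kappa]_+)w_\tau+\gamma D_\X C_2
+\gamma^2(N_\tau-N_{\tau-1}).
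\]
Iterating yields $w_\tau\le B_t$ for $\tau\le t+1$, which proves the first
claim. The dual update implies
\[
h(g_\tau^r(X_\tau))\le\gamma^{-1}(\Lambda_{\tau+1}^r-\Lambda_\tau^r)
+\alpha\Lambda_\tau^r.
\]
Sum over $\tau\le t$, drop $-\Lambda_1^r/\gamma$, and use
$\E\Lambda_\tau^r\le\sqrt{2B_t}$, which holds by Jensen's inequality.
\end{proof}

\begin{corollary}\label{cor:fit}
Let $t\le T$, $\bigcap_{\tau\le t}\Q_\tau\ne\emptyset$, $Y_1=0$,
$\Lambda_1=0$ and $\sigma_\tau\le\sigma$ for all $\tau$. If
$\gamma=\Theta(T^{-1/2})$ and $0\le\alpha=\Ord(T^{-1/2})$, then either form
satisfies
\begin{align*}
\E[\hCFit_t^r]\le{}&\sqrt{D_\X C_2}\;\Ord(T^{3/4})\\
&+\Big(\sqrt{\mathcal D}+\sqrt{C_\psi^2+2\sigma^2/K}\Big)\Ord(T^{1/2}).
\end{align*}
The hidden constants depend on those in $\gamma$ and $\alpha$ and, if
$\kappa>0$, on $C_1^2/K$.
\end{corollary}

\begin{proof}
We have $t[\kappa]_+\le T\gamma^2(\alpha^2+C_1^2/K)=\Ord(1)$,
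$\gamma^{-1}+\alpha t=\Ord(\sqrt T)$ and
$\En_1(\tilde x)+\psi(\tilde x)\le\mathcal D$. Insert these in
Theorem~\ref{thm:fit} and use subadditivity of the square root.
\end{proof}

This completes the proof of the main result. The choice
$\alpha=2\gamma C_1^2/K$ gives $\kappa\le0$ as soon as
$4\gamma^2C_1^2\le K$, so both corollaries apply to the same run.

\begin{remark}
For the greedy form with $\kappa\le0$, a common feasible action is not
needed. Since $\Gap_t\ge-tD_\X C_2$, Theorem~\ref{thm:gap} bounds the
multipliers. With the parameters of Corollary~\ref{cor:fit}, the last step
in the proof of Theorem~\ref{thm:fit} then gives
$\E[\hCFit_T^r]=\Ord(T^{3/4}+\sqrt{T\V_T})$. This order was obtained for
another algorithm in \cite{SuS}.
\end{remark}

\section{Discussion of the Parameters and Constants}\label{sec:disc}
This section matches our statements with those of \cite{TB} and shows that
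each deviation is forced. None of it is needed for the proofs above.

\paragraph{Correspondence of the statements}
In terms of the Fenchel coupling $F$ of \cite{TB},
\[
\En_t(x)+\psi(x)=F(x,Y_t)+\tfrac12\norm{\Lambda_t}_2^2.
\]
For $\kappa\le0$, summing Theorem~\ref{thm:step} therefore gives
\cite[Thm.~4]{TB}, and Theorem~\ref{thm:fit} contains \cite[Thm.~9]{TB},
with the same constants. Theorem~\ref{thm:gap} gives the bound of
\cite[Thm.~7]{TB} with the additional term
$(\psi(x_t)-\psi(x_1))/\gamma$. Corollaries~\ref{cor:reg} and~\ref{cor:fit}
give the bounds of \cite[Cors.~8 and 10]{TB}. The last of these is printed
without an expectation, but its proof there bounds the expectation.

All examples below are noiseless and use $\X=[-1,1]$, $\psi(x)=x^2/2$,
$R=1$ and $h(s)=s$. Thus $\Phi$ clips to $[-1,1]$. We may take
$K=L_\psi=C_1=C_2=1$ and $C_3=2$, so that $C_\psi^2=6$. Unless stated
otherwise, $Y_1=\Lambda_1=0$.

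\paragraph{The lazy form has linear dynamic regret}
Let $g_t(x)=x-1$, so that $\Q_t=\X$ and $\Lambda_t\equiv0$. Let $T=2n$,
with $f_t(x)=x$ for $t\le n$ and $f_t(x)=-x$ afterwards. The minimizer
jumps once, from $-1$ to $1$, so $\V_T=2$. The lazy score falls for $n$
rounds and needs $n$ more to return to $0$. Hence $X_t\le0$ for all
$t\le T$. The first $n$ rounds have non-negative regret, and each later
round has regret at least $1$. Thus $\Reg_T\ge T/2$ for all $\gamma$ and
$\alpha$.

The faulty step is \cite[Lemma~5]{TB}, which bounds $F(x,y)-F(z,y)$
uniformly in $y$. This difference equals $\psi(x)-\psi(z)-\inn{y}{x-z}$,
which is unbounded in $y$ for $x\ne z$.

\paragraph{The sign in the parameter condition}
The condition printed in \cite{TB} is $\alpha\ge\gamma(\alpha^2-C_1^2/K)$.
The proof there uses $\alpha\ge\gamma(\alpha^2+C_1^2/K)$, which is our
$\kappa\le0$. The printed condition does not suffice for
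Theorem~\ref{thm:gap}. It holds for $\gamma<1/6$ and $\alpha=\gamma/4$.
Take $f_t(x)=g_t(x)=|x|$, $Y_1=1$ and $\Lambda_1=4/\gamma$. By induction,
in either form, $b_t=0$, $\gamma a_t=(4+\gamma)X_t$, and $X_t$ alternates
between $1$ and $-1$. Against $x_\tau\equiv0$ we get $\Gap_t=t$, whereas
the claimed bound is $6\gamma t$ plus a term independent of $t$.

\paragraph{The endpoint term}
Let $g_\tau(x)=x-1$, $\gamma=1/n$, $\alpha=2\gamma$ and $t=3n$ with $n>33$.
For $\tau\le n$ take $f_\tau(x)=x$ and $x_\tau=0$. Afterwards take
$f_\tau(x)=-x$ and $x_\tau=1$. The scores stay in $[-1,1]$, so the two
forms coincide, and
\[
\Gap_t=-\sum_{k=0}^{n-1}\frac kn+\sum_{k=0}^{2n-1}\Big(2-\frac kn\Big)
=\frac{3n+3}{2}.
\]
This exceeds the bound $n+18$ of \cite[Thm.~7]{TB}.
Theorem~\ref{thm:gap} gives $3n/2+18$, which is exact to leading order.

\paragraph{The exponent $3/4$}
Let $\gamma=\Theta(T^{-1/2})$, $\epsilon=(2\gamma T)^{-1/2}\le1$,
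$f_t(x)=-x$ and $g_t(x)=\epsilon x$. The action $0$ is always feasible. For
$t\le T$ we have $\Lambda_t\le\gamma\epsilon T$, and hence
$a_t=-1+\epsilon\Lambda_t\le-\frac12$. In either form, $X_t\ge0$ throughout
and $X_t=1$ once $t\ge1+2/\gamma$. Therefore
\[
\hCFit_T^1\ge\epsilon(T-1-2/\gamma)=\Omega(T^{3/4})
\]
for every $\alpha\ge0$, and the order in Corollary~\ref{cor:fit} cannot be
improved.

\end{document}
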